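# Verifying That a Few Hidden Classes Cannot Explain the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many trusted samples a verifier needs to be convinced that a distribution is far from every mixture of $t$ simple distributions. For mixtures of product distributions, $O(t\log^2 t)$ samples suffice for any number of attributes and any alphabet, and $\Omega(t\log t)$ are necessary in general. The upper bound also holds for mixtures of arbitrary Gaussians in any dimension. Both upper bounds come from a general theorem: constant-sample verification of farness is preserved under taking mixtures. For mixtures of constantly many product distributions, the communication can also be made nearly logarithmic in the domain size.

## 1 Introduction

In an interactive proof for a distribution property [CG18], a verifier (Arthur) holds a few samples from a distribution $p$, and an untrusted prover (Merlin) knows $p$ entirely. Canonne, Polgar, Singh, Thyagarajan, and Yang [CPSTY26] observed that a seller of data will usually want to prove that $p$ is *far* from simple. They showed that farness from uniformity, and from independence of two attributes, can be verified with $O(1)$ samples. For a general class, their protocol first has Arthur run a learning algorithm for that class.

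A buyer may want more than some dependence between attributes. A population made of two groups, with independent attributes inside each group, is typically far from independent, yet it is very simple. A stronger claim is that no division of the population into $t$ hidden groups explains the data. Learning is an expensive way to check this. Already for $t=1$, it takes $\Omega(d|\Sigma|)$ samples for product distributions on $\Sigma^d$, and $\Omega(d^2)$ for Gaussians on $\mathbb R^d$.

> To rule out $t$ hidden classes, must Arthur pay for the parameters of the model, or only for the number of classes?

We show that he pays only for the number of classes, and we determine that price up to one logarithmic factor.

### 1.1 Our contributions

Write $\mathcal C_t$ for the set of mixtures of at most $t$ members of a class $\mathcal C$. Let $\mathsf{Prod}$ be the class of product distributions on $\Sigma^d$, a domain of size $k=|\Sigma|^d$. Let $\mathsf{Gauss}$ be the class of nondegenerate Gaussians on $\mathbb R^d$. Thus $\mathsf{Prod}_t$ is the latent class model, that is, the probability tensors of nonnegative rank at most $t$. Farness is measured in Hellinger distance.

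**Theorem 1** (Verifying farness from mixtures). *Being $\varepsilon$-far from $\mathsf{Prod}_t$, or from $\mathsf{Gauss}_t$, can be verified with $O(t\log^2(2t/\varepsilon)/\varepsilon^6)$ samples. Soundness holds against all distributions within distance $c\varepsilon$ of the class, for an absolute constant $c>0$.*

The same $t$ appears in completeness and soundness, and nothing is assumed about weights, separation, or identifiability. In total variation, the theorem covers $\varepsilon_2$-far versus $\varepsilon_1$-close whenever $\varepsilon_1\le c^2\varepsilon_2^2/2$. The previous bounds we know of are the cost of learning [CPSTY26] and, on finite domains, the generic $O(\sqrt k)$ bound [CG18]. Both grow with the domain.

**Mixtures of any class.** The argument needs to know very little about the components.

**Theorem 2** (Closure under mixtures; informal version of Theorem 9). *Let $\mathcal C$ be any class for which $\varepsilon$-farness, versus membership, can be verified with $m$ samples. Then $O(\varepsilon)$-farness from $\mathcal C_t$ can be verified with $\tilde O(m^2t/\varepsilon^6)$ samples.*

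Here is the idea. Suppose samples from $p$ can be imitated by choosing a random mixture and sampling from it. Reveal the hidden labels, which carry at most $\ln t$ nats per sample. After conditioning on about $\log t$ samples from each class, small groups of further samples from one class become nearly independent. This conditioning is too light to move the overall distribution away from $p$. So $p$ splits into $t$ pieces, each of which can be imitated by $\mathcal C$ and must therefore be close to $\mathcal C$.

**The number of classes has a price.** Two samples from the same class appear after about $\sqrt t$ draws, and $t$ draws reach a constant fraction of $t$ equally likely classes. Neither number is enough.

**Theorem 3** (Informal version of Theorem 16). *Over large alphabets, verifying farness from $\mathsf{Prod}_t$ requires $\Omega(t\log t)$ samples, even for $d=2$ and with any number of provers.*

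**Short conversations.** In the protocol behind Theorem 1, Merlin sends a description of $p$. For product components, interaction avoids this.

**Theorem 4** (Informal version of Theorem 12). *For constant $t$ and $\varepsilon$, being $\varepsilon$-far from $\mathsf{Prod}_t$, versus belonging to it, can be verified with $O(1)$ samples and $O(\log k\log\log k)$ bits of communication.*

These results are information-theoretic. We do not bound Arthur's running time, and we do not claim that the protocols are zero-knowledge.

### 1.2 Definitions: verification and rigidity

We use the proof systems of [CG18, CPSTY26]. On a yes-instance, some prover strategy must make Arthur accept with probability at least $2/3$. On a no-instance, no strategy may exceed $1/3$.

The domain is a finite set or $\mathbb R^d$. In the latter case, all distributions are assumed to have densities. We write $H(p,q)=\|\sqrt p-\sqrt q\|_2$, and distance to a set means the infimum over that set. Let $\mathcal C^{(m)}$ be the set of finite convex combinations of the laws $q^{\otimes m}$ with $q\in\mathcal C$.

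**Definition 5** (Rigidity). Let $m\ge2$, $\kappa\ge1$, and $\beta\ge0$. A class $\mathcal C$ is *$(m,\kappa,\beta)$-rigid* if every distribution $r$ satisfies
$$H(r,\mathcal C)\le\beta+\kappa\,H(r^{\otimes m},\mathcal C^{(m)}).$$

## 2 Related Work

After Chiesa and Gur introduced the model, Herman and Rothblum [HR22] gave $\tilde O(\sqrt k)$-sample protocols with sublinear communication for label-invariant properties. Verification of farness was studied in [CPSTY26] and by Goldreich, Herman, and Rothblum [GHR25]. The former asks in general which tasks admit constant-sample verifiers. Bun, Desai, and Ferreira Pinto Jr. [BDF26] test a claimed distribution against a fixed family of distinguishers, at a cost governed by the complexity of that family. Our tests instead act on the whole sample jointly.

The case $t=1$ is implicit in quantum property testing, applied to the vector $\sqrt p$. For products it follows from the product test of Harrow and Montanaro [HM13]. For Gaussians it corresponds to the rotation tests of Girardi et al. [GWM+25], whose analysis is dimension-free near the Gaussian class. Fully dimension-free testers were obtained in [BCWW26, IOP+26, YPH+26]. We claim no novelty for these base cases, and include a short proof of the form we need in the appendix.

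Conditioning on a few variables to decorrelate the others is the method of pinning, or correlation rounding [Mon08, RT12, BH13]. We apply it within hidden classes while controlling the unlabeled marginal. Theorem 1 is also reminiscent of testing $t$-colorability of dense graphs from $\tilde O(t)$ vertices [GGR98, AK02]. Our lower bound uses the truncated second moment method familiar from planted partition problems [BMNN16].

### 2.1 Future Directions

**Open Question 1.** Is the right bound for $\mathsf{Prod}_t$ closer to $t\log t$ or to $t\log^2t$? Is a nearly linear dependence on $t$ necessary for Gaussians?

**Open Question 2.** The communication in Theorem 12 is exponential in $\tilde O(t)$. Can it be made $\mathrm{poly}(t,\log k)$ with the same number of samples?

## 3 Preliminaries

We write $\mathrm{Ent}$ for Shannon entropy, in nats. Recall that $H^2/2\le d_{\rm TV}\le H$, that $H^2\le\mathrm{KL}$, and that $H^2(p^{\otimes m},q^{\otimes m})\le mH^2(p,q)$. Both $H^2$ and $\mathrm{KL}$ are jointly convex and obey data processing. Relative entropy to a product measure is superadditive over disjoint blocks of coordinates.

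**Lemma 6** (Kraft–Le Cam duality; the simulation argument of [CG18]).

*(a) Let $\mathcal K$ be a convex set of distributions with $d_{\rm TV}(P,\mathcal K)\ge19/20$. Then some $[0,1]$-valued $f$ has $\mathbb E_Pf\ge19/20$ and $\mathbb E_\mu f\le1/20$ for all $\mu\in\mathcal K$.*

*(b) If an $s$-sample protocol has $p$ as a yes-instance and all of $\mathcal N$ as no-instances, then $d_{\rm TV}(p^{\otimes s},\mathcal N^{(s)})\ge1/3$.*

Part (a) is the Hahn–Banach theorem in $L^1$. For (b), fix the honest strategies for $p$ and view the acceptance probability as a function of the samples.

The next two lemmas are proved in the appendix.

**Lemma 7** (Base cases). *The class $\mathsf{Prod}$ is $(2,30,0)$-rigid, and $\mathsf{Gauss}$ is $(3,30,0)$-rigid.*

**Lemma 8** (Approximate chain rule; cf. [Jay09]). *Let $P,Q$ be laws of a finite sequence over a finite alphabet. Let $P_a,Q_a$ be the conditional laws of the $a$-th symbol given the earlier ones. Then $H^2(P,Q)\le30\sum_a\mathbb E_PH^2(P_a,Q_a)$.*

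## 4 Verifying farness from mixtures

**Theorem 9.** *There is an absolute constant $c>0$ for which the following holds. Let $\mathcal C$ be $(m,\kappa,\beta)$-rigid, let $t\ge1$, and let $\varepsilon\in(0,1]$ satisfy $\beta\le c\varepsilon$. Then a one-message protocol achieves:*

- *(Completeness) If $H(p,\mathcal C_t)\ge\varepsilon$, the honest Merlin is accepted with probability at least $9/10$.*
- *(Soundness) If $H(p,\mathcal C_t)\le c\varepsilon/(\kappa\sqrt m)$, every Merlin is accepted with probability at most $1/20$.*

*Arthur draws $O\big(m^2t\,(\kappa/\varepsilon)^6\log^2(2mt\kappa/\varepsilon)\big)$ samples.*

Theorem 1 follows from Lemma 7. For Theorem 2, note that by Lemma 6(b) and $H\le\sqrt2$, an $m$-sample protocol for $\beta$-farness makes $\mathcal C$ an $(m,5,\beta)$-rigid class.

### 4.1 Pinning the hidden classes

Fix $m\ge2$ and $\eta\in(0,1/10]$. Put $J=\lceil2m\ln(2t)/\eta\rceil$, and let $s\ge3$ be the least integer with
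$$s/\ln s\ge100\,tJm/\eta^2.\tag{1}$$
Then $s=O(m^2t\eta^{-3}\log(2t)\log(mt/\eta))$.

Let $\mu$ be an exchangeable law of labeled samples $(X_i,Z_i)_{i\le s}$, with $Z_i\in[t]$. Suppose its $X$-marginal satisfies $d_{\rm TV}(\mu_X,p^{\otimes s})\le19/20$. Reweight $\mu$ by the symmetric function $\min\{1,p^{\otimes s}(X)/\mu_X(X)\}$ and normalize. The normalizer is at least $1/20$, so the resulting law $\nu$ is exchangeable and satisfies $\nu\le20\mu$ and $\nu_X\le20p^{\otimes s}$. In particular,
$$\mathrm{KL}(\nu\|\mu)\le3,\qquad\mathrm{KL}(\nu_X\|p^{\otimes s})\le3.\tag{2}$$
Expectations below are under $\nu$ unless indicated otherwise.

Let $D$ be a function of $Z$, and let $P,I_1,I_2,\dots$ be disjoint index sets determined by $D$. The chain rule and superadditivity give
$$\mathbb E\sum_b\mathrm{KL}\big(\nu(X_{I_b}\mid D,X_P)\,\|\,p^{\otimes I_b}\big)\le\mathrm{KL}(\nu_X\|p^{\otimes s})+I(X;D)\le3+\mathrm{Ent}(D).\tag{3}$$
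For $D=Z$, the right side is at most $s\ln(2t)$.

Let $N_z$ be the number of samples labeled $z$. Call $z$ *big* if $N_z\ge\eta s/t$. Some class is always big, and by (1) every big class has $N_z\ge8Jm$. Write
$$\mathrm{Avg}\,F_z=\mathbb E\sum_{z\text{ big}}\frac{N_z}{s}F_z.$$

For $0\le j\le J$, the *pinned set* $P_j$ consists of the first $jm$ indices of each big class. Given $(Z,X_{P_j})$, the unpinned samples of a big class $z$ are exchangeable. Let $r_z^j$ be the conditional law of one of them, and $B_z^j$ the conditional law of $m$ of them.

**Lemma 10.** *There is $j<J$ such that $r_z=r_z^j$ and $B_z=B_z^j$ satisfy:*

*(a) $\mathrm{Avg}\,\mathrm{KL}(B_z\|r_z^{\otimes m})\le\eta$;*

*(b) $H^2(p,\mathcal C_t)\le10\eta+4\,\mathrm{Avg}\,H^2(r_z,\mathcal C)$ for every class $\mathcal C$.*

*Proof.* (a) Let $\Phi_j=\mathrm{Avg}\,\mathrm{KL}(r_z^j\|p)\ge0$. At least half of each big class is unpinned, so (3) with $D=Z$ and singleton blocks gives $\Phi_j\le2\ln(2t)$. Hence some $j<J$ has $\Phi_{j+1}-\Phi_j\le\eta/m$.

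Let $Y_0$ be the last sample of class $z$, and let $Y_1,\dots,Y_m$ be its samples in $P_{j+1}\setminus P_j$. Write $I_j$ for mutual information under the law conditioned on the value of $(Z,X_{P_j})$. Since $r_z^j$ and $r_z^{j+1}$ are successive conditional laws of $Y_0$,
$$\Phi_{j+1}-\Phi_j=\mathrm{Avg}\,I_j(Y_0;X_{P_{j+1}\setminus P_j})\ge\mathrm{Avg}\,I_j(Y_0;Y_1,\dots,Y_m).$$
By exchangeability,
$$\mathrm{KL}(B_z\|r_z^{\otimes m})=\sum_{i=2}^mI_j(Y_i;Y_1,\dots,Y_{i-1})\le m\,I_j(Y_0;Y_1,\dots,Y_m).$$
This proves (a).

(b) Put $P=P_j$. We now forget almost all the labels. Let $D$ record only the class sizes and the pinned positions of each class. By (1),
$$3+\mathrm{Ent}(D)\le3+(t+tJm)\ln(s+1)\le\eta s/2.$$
Arrange the samples by class and by order of appearance. By exchangeability, the law of this array given $Z$ depends only on the class sizes. Therefore each $r_z$ is a function of $(D,X_P)$.

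Let $s'=s-|P|\ge s/2$, and define
$$\rho=\frac1{s'}\sum_{i\notin P}\nu(X_i\mid D,X_P)=\sum_{z\text{ big}}\frac{N_z-jm}{s'}\,r_z+\rho_0.$$
Here $\rho_0$ comes from the classes that are not big, and has mass at most $2\eta$. By (3) and convexity, $\mathbb E\,\mathrm{KL}(\rho\|p)\le\eta$.

Replace each $r_z$ by a nearly closest member of $\mathcal C$, and give the mass of $\rho_0$ to one of these members. Joint convexity yields
$$\mathbb EH^2(\rho,\mathcal C_t)\le2\,\mathrm{Avg}\,H^2(r_z,\mathcal C)+4\eta.$$
Finally, take expectations in $H^2(p,\mathcal C_t)\le2H^2(p,\rho)+2H^2(\rho,\mathcal C_t)$. ∎

### 4.2 A distribution that mixtures can imitate is nearly a mixture

**Lemma 11.** *Let $\mathcal C$ be $(m,\kappa,\beta)$-rigid, and let $\mathcal N=\{q:H^2(q,\mathcal C_t)\le\eta/m\}$. If $d_{\rm TV}(p^{\otimes s},\mathcal N^{(s)})<19/20$, then*
$$H(p,\mathcal C_t)\le C_0(\beta+\kappa\sqrt\eta)$$
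*for an absolute constant $C_0\ge1$.*

*Proof.* We first give each $q\in\mathcal N$ hidden labels. Choose $q^*=\sum_zw_z^*c_z$ with $c_z\in\mathcal C$ and $H^2(q,q^*)\le4\eta/m$. Write $w_z^*c_z(x)=q^*(x)\ell(z\mid x)$, and define weights and components by $w_zq_z(x)=q(x)\ell(z\mid x)$.

These two joint laws of $(x,z)$ are at distance $H(q,q^*)$, so $H(w,w^*)\le H(q,q^*)$. By the triangle inequality, the joint laws $w_zq_z(x)$ and $w_zc_z(x)$ are within $2H(q,q^*)$. Thus
$$\sum_zw_zH^2(q_z,\mathcal C)\le16\eta/m.\tag{4}$$

By hypothesis, there is a finitely supported random $q\in\mathcal N$ whose $s$ samples have law within $19/20$ of $p^{\otimes s}$. Let $\mu$ be the joint law of $q$ and its labeled samples, and reweight it as in Section 4.1. The bounds $\nu\le20\mu$ and (2) hold with $q$ included, and $\nu$ is exchangeable given $q$. Take $j$ from Lemma 10. Let $B_z^q$ be the law of $m$ unpinned samples of class $z$ given $(q,Z,X_{P_j})$.

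Under $\mu$, given $(q,Z)$, the samples are independent with laws $q_{Z_i}$. A big class contains at least $N_z/(2m)$ disjoint unpinned blocks of size $m$. So (2), the chain rule, and superadditivity give
$$\mathrm{Avg}\,\mathrm{KL}(B_z^q\|q_z^{\otimes m})\le6m/s\le\eta.$$
From (4) and $\nu\le20\mu$, we also have
$$\mathrm{Avg}\,H^2(q_z^{\otimes m},\mathcal C^{(m)})\le m\,\mathrm{Avg}\,H^2(q_z,\mathcal C)\le320\eta.$$

The law $B_z$ is a conditional average of the laws $B_z^q$, and $H^2(\cdot,\mathcal C^{(m)})$ is convex. Hence $\mathrm{Avg}\,H^2(B_z,\mathcal C^{(m)})=O(\eta)$. By Lemma 10(a), the same holds with $r_z^{\otimes m}$ in place of $B_z$. Rigidity gives $\mathrm{Avg}\,H^2(r_z,\mathcal C)=O(\beta^2+\kappa^2\eta)$, and Lemma 10(b) finishes the proof. ∎

*Proof of Theorem 9.* Set $c=1/(8C_0)$ and $\eta=(c\varepsilon/\kappa)^2$, so that $\mathcal N$ is the set of no-instances. Fix a countable $H$-dense set of distributions. For each $\tilde p$ in this set with $H(\tilde p,\mathcal C_t)\ge\varepsilon/2$, Lemmas 11 and 6(a) give a test $f_{\tilde p}$ separating $\tilde p^{\otimes s}$ from $\mathcal N^{(s)}$.

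**Protocol 1.**

1. Merlin names $\tilde p$ in the dense set.
2. Arthur rejects if $H(\tilde p,\mathcal C_t)<\varepsilon/2$.
3. Otherwise he draws $X\sim p^{\otimes s}$ and accepts with probability $f_{\tilde p}(X)$.

*Completeness.* Merlin chooses $\tilde p$ with $H(p,\tilde p)\le\min\{\varepsilon/2,1/(20s)\}$. Step 2 passes, and Arthur accepts with probability at least $19/20-1/20$.

*Soundness.* If $p\in\mathcal N$, each of the tests $f_{\tilde p}$ has expectation at most $1/20$ under $p^{\otimes s}$. ∎

## 5 Verifying one attribute at a time

**Theorem 12.** *For $t\ge1$ and $\varepsilon\in(0,1]$, a $d$-round private-coin protocol on $\Sigma^d$ achieves:*

- *(Completeness) If $H(p,\mathsf{Prod}_t)\ge\varepsilon$, the honest Merlin is accepted with probability at least $19/20$.*
- *(Soundness) If $p\in\mathsf{Prod}_t$, every Merlin is accepted with probability at most $1/10$.*

*Arthur draws $s=O(t\log^2(2t/\varepsilon)/\varepsilon^6)$ samples, and the parties exchange $O(s\log k)+s^{O(s)}d\log(2d)$ bits.*

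View the samples as an $s\times d$ array with columns $X^1,\dots,X^d$. For $\zeta\in[t]^s$, let $G_\zeta$ be the group of permutations of $[s]$ that preserve $\zeta$.

Call a law of $(X,Z)$ *column-symmetric* if, for every $a$, the law of $X^a$ given $(Z,X^{<a})$ is $G_Z$-invariant. These are linear constraints, so such laws form a convex set. Labeled samples from $\mathsf{Prod}_t$ are column-symmetric. Arthur can exploit this weaker property one column at a time, and the next lemma shows that it suffices.

**Lemma 13.** *Take $m=2$ in (1). If a column-symmetric $\mu$ has $d_{\rm TV}(\mu_X,p^{\otimes s})\le19/20$, then $H^2(p,\mathsf{Prod}_t)=O(\eta)$.*

*Proof.* Averaging over row permutations, we may assume that $\mu$ is exchangeable. Take $\nu$, $P=P_j$, $r_z$, and $B_z$ from Section 4.1 and Lemma 10.

For a law $R$ on tuples of pairs of symbols, let $\bar R$ be obtained by flipping each pair independently with probability $1/2$. Define
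$$\mathrm{dev}(R)=\mathrm{KL}(R\|\bar R)=\min_{Q\text{ flip-invariant}}\mathrm{KL}(R\|Q).$$
We use three properties.

- The function $\mathrm{dev}$ is convex.
- Conditioning on a further variable $W$ raises its expectation by at most the mutual information between $W$ and the tuple. To see this, take $Q=\bar R$ in the minimum.
- It is superadditive over pairs. Indeed, it equals $\ln2$ times the expected number of pairs with distinct entries, minus the entropy of the ordered pairs given the unordered ones.

For a law $B$ of two rows, let $B_a$ be the conditional law of column $a$ given the earlier columns. Put $\sigma(B)=\sum_a\mathbb E_B\,\mathrm{dev}(B_a)$.

**Claim 14.** $\mathrm{Avg}\,\sigma(B_z)\le16\eta$.

*Proof.* In each big class, group the last $2\lfloor N_z/4\rfloor$ indices into pairs. Let $A$ be the set of all these indices. It is determined by $Z$ and is disjoint from $P$.

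Outside $A$, each big class has at least $\eta s/(2t)$ indices. So there are $L=\lfloor\eta s/(4tJ)\rfloor\ge\ln(2t)/\eta$ disjoint sets outside $A$ with the same class counts as $P$. Their samples all have the same law as $X_P$ given $(Z,X_A)$. Applying (3), with conditioning on $X_A$, gives
$$I(X_P;X_A\mid Z)\le\mathbb E\,\mathrm{KL}\big(\nu(X_P\mid Z,X_A)\,\|\,p^{\otimes P}\big)\le s\ln(2t)/L\le\eta s.$$

The law $\mu(X_A^a\mid Z,X_A^{<a})$ is flip-invariant. Hence the chain rule and (2) give
$$\sum_a\mathbb E\,\mathrm{dev}\big(\nu(X_A^a\mid Z,X_A^{<a})\big)\le3.$$
Conditioning also on $X_P$ increases this sum by at most
$$\sum_aI(X_A^a;X_P\mid Z,X_A^{<a})=I(X_A;X_P\mid Z)\le\eta s.$$
Now split into pairs by superadditivity. For each pair, forget the earlier columns of the other pairs by convexity. We obtain
$$\mathbb E\sum_{z\text{ big}}\lfloor N_z/4\rfloor\,\sigma(B_z)\le3+\eta s\le2\eta s.$$
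The claim follows because $\lfloor N_z/4\rfloor\ge N_z/8$. ∎

**Claim 15.** *For all $r$ and $B$, we have $H^2(r,\mathsf{Prod})=O\big(\mathrm{KL}(B\|r^{\otimes2})+\sigma(B)\big)$.*

*Proof.* Call the two rows $U$ and $V$. Let $u_a=r(\cdot\mid U^{<a})$ and $v_a=r(\cdot\mid V^{<a})$ be the conditional laws of the next symbol under $r$. The two marginals of $\bar B_a$ agree, so $H(u_a,v_a)\le2H(u_a\otimes v_a,\bar B_a)$. Therefore
$$H(B_a,v_a\otimes v_a)\le3H(B_a,u_a\otimes v_a)+2H(B_a,\bar B_a).$$
Squaring, summing, and using the chain rule for relative entropy gives
$$\sum_a\mathbb E_BH^2(B_a,v_a\otimes v_a)\le18\,\mathrm{KL}(B\|r^{\otimes2})+8\sigma(B).$$

Let $B'$ be the law whose conditionals are $v_a\otimes v_a$. By Lemma 8 and the triangle inequality, $H^2(r^{\otimes2},B')=O(\mathrm{KL}(B\|r^{\otimes2})+\sigma(B))$. Under $B'$, the row $V$ has law $r$, and given $V$ the row $U$ has the product law $Q_V=\bigotimes_av_a$. Thus
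$$H^2(r^{\otimes2},B')=\mathbb E_{V\sim r}H^2(r,Q_V)\ge H^2(r,\mathsf{Prod}).\qquad∎$$

The two claims and Lemma 10(a) give $\mathrm{Avg}\,H^2(r_z,\mathsf{Prod})=O(\eta)$. Lemma 10(b) now proves Lemma 13. ∎

*Proof of Theorem 12.* Take $\eta$ to be a sufficiently small constant times $\varepsilon^2$. All table entries below are multiples of $\delta=1/(20(d+1))$ in $[0,1]$.

**Protocol 2.**

1. Arthur draws $s$ samples and sets $v_\zeta=1/10$ for every $\zeta\in[t]^s$.
2. For $a=1,\dots,d$:
   - Arthur sends the multiset of entries of $X^a$.
   - Merlin sends a value $T_\zeta(y)$ for each $\zeta$ and each ordering $y$ of this multiset.
   - Arthur rejects if, for some $\zeta$, the average of $T_\zeta$ over some $G_\zeta$-orbit exceeds $v_\zeta$.
   - Arthur reveals $X^a$ and sets $v_\zeta=T_\zeta(X^a)$ for every $\zeta$.
3. Arthur accepts with probability $\min_\zeta v_\zeta$.

Each column can be revealed together with the next multiset, so there are $d$ rounds. Each table has at most $t^ss!$ entries, which gives the communication bound.

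*Completeness.* By Lemmas 13 and 6(a), some test $f$ has expectation at least $19/20$ under $p^{\otimes s}$ and at most $1/20$ under every column-symmetric law. Define $V_\zeta$ by backward induction. On full arrays it equals $f$. On shorter ones,
$$V_\zeta(x^{<a})=\max_{\mathcal O}\ \frac1{|\mathcal O|}\sum_{y\in\mathcal O}V_\zeta(x^{<a},y),$$
where $\mathcal O$ ranges over the $G_\zeta$-orbits in $\Sigma^s$.

Setting $Z=\zeta$ and drawing each column uniformly from a maximizing orbit gives a column-symmetric law. So $V_\zeta(\emptyset)\le1/20$. Now round up to multiples of $\delta$ at each of the $d+1$ levels of the recursion. This keeps $V_\zeta(\emptyset)\le1/10$. Merlin sends $T_\zeta(y)=V_\zeta(X^{<a},y)$. Every check passes, and at the end $\min_\zeta v_\zeta\ge f(X)$.

*Soundness.* Let $Z$ be the true labels of Arthur's samples, and set $v_Z=0$ if he rejects. Condition on $Z$, Merlin's coins, the earlier columns, and the multiset of column $a$. Then Merlin's table is fixed, and the law of $X^a$ is a mixture of uniform laws on $G_Z$-orbits. Hence $v_Z$ is a supermartingale, and Arthur accepts with probability at most $1/10$. ∎

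## 6 Are $O(t)$ samples enough?

**Theorem 16.** *For every sufficiently large $t$ there is an alphabet $\Sigma$ such that, for every $d\ge2$, verifying $d_{\rm TV}(p,\mathsf{Prod}_t)\ge2/5$ versus $p\in\mathsf{Prod}_t$ requires $\Omega(t\log t)$ samples. This holds for any number of provers and any amount of communication.*

*Proof.* It suffices to treat $d=2$, since we can append constant attributes. Let $\Sigma=\mathbb F_2^n$ and $K=2^n$. Let $p$ be uniform on $\{(x,y):x\cdot y=0\}$.

**Claim 17.** *If $n$ is large enough in terms of $t$, then $d_{\rm TV}(p,\mathsf{Prod}_t)\ge2/5$.*

*Proof.* Let $q=\sum_zw_z\,u_z\otimes v_z$. Call $x$ heavy if $u_z(x)>100t/K$ for some $z$, and define heavy $y$ likewise. Each side has at most $K/100$ heavy points, and the marginals of $p$ are bounded by $2/K$.

Let $F(x,y)=(-1)^{x\cdot y}$ when neither point is heavy, and $F(x,y)=0$ otherwise. Then $\mathbb E_pF\ge0.96$. The Hadamard matrix has norm $\sqrt K$, and the non-heavy parts of $u_z$ and $v_z$ have squared norm at most $100t/K$. So $\mathbb E_qF\le100t/\sqrt K$, which tends to $0$. ∎

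We now imitate $p$ by a random mixture. Components come in clusters of four, arranged so that the inner products between two samples reveal nothing.

Put $T=\lfloor t/4\rfloor$, $b=\lfloor\frac12\log_2T\rfloor$, and $s=\lfloor Tb/22\rfloor$. Define $\chi:\mathbb Z_4\to\mathbb F_2$ by $\chi(1)=\chi(2)=1$ and $\chi(0)=\chi(3)=0$. For $(c,g,\ell)\in[T]\times\mathbb Z_4\times[R]$, draw uniform vectors $x_{c,g,\ell},y_{c,g,\ell}\in\Sigma$, conditioned on
$$x_{c,g,\ell}\cdot y_{c,g',\ell'}=\chi(g'-g)\qquad\text{for all }c,g,g',\ell,\ell'.$$
Let $q$ be the law of $(x_{c,g,\ell},y_{c,g,\ell'})$ for independent uniform $c,g,\ell,\ell'$. It is a mixture of $4T\le t$ product distributions.

Let $G=\mathbb Z_4^{\binom s2}$, with uniform law $U$. For $\mathbf c\in[T]^s$, let $K_{\mathbf c}$ be the subgroup of those $e\in G$ for which some $g\in\mathbb Z_4^s$ satisfies $e_{ij}=g_j-g_i$ whenever $i<j$ and $c_i=c_j$. Let $U_{\mathbf c}$ be uniform on $K_{\mathbf c}$.

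**Claim 18.** *As $n\to\infty$ and then $R\to\infty$, the distance $d_{\rm TV}(p^{\otimes s},\mathbb E\,q^{\otimes s})$ tends to $d_{\rm TV}(U,\mathbb E_{\mathbf c}U_{\mathbf c})$, where $\mathbf c$ is uniform.*

*Proof.* Except with probability $s^2/R$, the samples use distinct indices $\ell$ and distinct indices $\ell'$. Fix such indices and the labels $(c_i,g_i)$. Call the sampled vectors $x_i,y_i$.

Before imposing any constraints, fix values of these vectors with the $x_i$ linearly independent and the $y_i$ linearly independent. All remaining inner products are then jointly uniform, up to an error that vanishes uniformly as $n\to\infty$. To see this, first reveal the other $x$'s. They have uniform inner products with the $y_i$, and with probability $1-o(1)$ all the $x$'s are linearly independent. Then reveal the other $y$'s.

So the constraints involving unsampled vectors have asymptotically constant conditional probability. Up to $o(1)$ in total variation, the sample is therefore uniform subject to $x_i\cdot y_j=\chi(g_j-g_i)$ whenever $c_i=c_j$.

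Both this law and $p^{\otimes s}$ are reweightings of the uniform law by functions of the matrix $M_{ij}=x_i\cdot y_j$. Hence it suffices to compare the laws of $M$. In each case $M$ is asymptotically uniform subject to the stated constraints, and has zero diagonal. Finally, $e\mapsto(\chi(e),\chi(-e))$ is a bijection from $\mathbb Z_4$ to $\mathbb F_2^2$. Encoding each pair $(M_{ij},M_{ji})$ by its preimage $e_{ij}$ gives the claim. ∎

**Claim 19.** *As $T\to\infty$, we have $d_{\rm TV}(U,\mathbb E_{\mathbf c}U_{\mathbf c})\to0$.*

*Proof.* Let $\mathcal E$ be the event that no value occurs more than $b$ times in $\mathbf c$. It fails with probability at most
$$T\binom s{b+1}T^{-(b+1)}\le T\,8^{-(b+1)}\le T^{-1/2}.$$

Let $L_{\mathbf c}$ be the density of $U_{\mathbf c}$ with respect to $U$. Then
$$\mathbb E_U[L_{\mathbf c}L_{\mathbf c'}]=\frac{|G|}{|K_{\mathbf c}+K_{\mathbf c'}|}=|K_{\mathbf c}^\perp\cap K_{\mathbf c'}^\perp|.$$
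The annihilator $K_{\mathbf c}^\perp$ consists of the $\mathbb Z_4$-valued circulations supported on edges $ij$ with $c_i=c_j$. So the intersection consists of the circulations on disjoint cliques, one for each of the $T^2$ values of $(c_i,c_i')$. A clique on $j\ge1$ vertices has $4^{\binom j2-j+1}=2^{(j-1)(j-2)}$ circulations.

Define a nondecreasing function $h$ by $h(j)=1$ for $j\le2$, by $h(j)=2^{(j-1)(j-2)}$ for $3\le j\le b$, and by $h(j)=h(b)$ for $j>b$. Then $h(j)\le T^{(j-2)/2}$ for $3\le j\le b$.

For independent $\mathbf c,\mathbf c'$, the clique sizes are multinomial, and hence negatively associated [JP83]. In particular, the expectation of a product of nonnegative nondecreasing functions of them is at most the product of the expectations. Therefore
$$\Pr[\mathcal E]^2\;\mathbb E_U\big(\mathbb E[L_{\mathbf c}\mid\mathcal E]\big)^2\le\Big(1+\sum_{j=3}^b(s/T^2)^j\,T^{(j-2)/2}\Big)^{T^2}\le\exp\Big(\sum_{j\ge3}(s/T)^j\,T^{1-j/2}\Big).$$
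The last sum is $O(\log^3T/\sqrt T)$. So the mixture conditioned on $\mathcal E$ has $\chi^2$-divergence $o(1)$ from $U$, which proves the claim. ∎

Choose $t$ large, then $R$, then $n$. By the three claims, $p$ is a yes-instance with $d_{\rm TV}(p^{\otimes s},(\mathsf{Prod}_t)^{(s)})<1/3$. By Lemma 6(b), no protocol works with $s=\Omega(t\log t)$ samples. ∎

## A Recap: proofs of Lemmas 7 and 8

*Proof of Lemma 7.* For products, let $m=2$, and let $g$ exchange a uniformly random set of coordinates between two samples. For Gaussians, let $m=3$, and let $g$ reflect three samples through their centroid. This applies the orthogonal matrix $O=\frac23\mathbf 1\mathbf 1^\top-I$, which fixes $\mathbf 1$. Define
$$\Delta(r)^2=\mathbb E_gH^2(r^{\otimes m},g_*r^{\otimes m}).$$
Every member of $\mathcal C^{(m)}$ is $g$-invariant, so $\Delta(r)\le2H(r^{\otimes m},\mathcal C^{(m)})$. Put $D=H(r,\mathcal C)\le\sqrt2$. It suffices to prove $\Delta(r)\ge\min\{D,1/10\}$, since this gives $D\le15\Delta(r)$.

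*Small distances.* This step follows [HM13, GWM+25]. Suppose $0<D\le1/10$. A closest $q\in\mathcal C$ exists. For products this is compactness. For Gaussians it holds because $\sqrt q\to0$ weakly in $L^2$ as the parameters leave every compact set.

Put $\xi=\sqrt q$, and write $\sqrt r=a\xi+b\varphi$ with $b>0$ and a unit vector $\varphi\perp\xi$. Then $a\ge0.995$ and $0.998D\le b\le D$. Let $\Psi$ be the sum of the $m$ tensors having one factor $\varphi$ and all other factors $\xi$. We have $\|\Psi\|^2=m$, and we claim that $\mathbb E_g\langle\Psi,\Psi\circ g\rangle\le m-1$.

- For products, decompose $\varphi=\sum_{S\subseteq[d]}\varphi_S$, where $\varphi_S$ is orthogonal to the factor of $\xi$ in each coordinate of $S$ and parallel to it elsewhere. Since $\sqrt r\ge0$, the vector $\xi$ has maximal overlap with $\sqrt r$ among all real unit product vectors. So $\varphi_S=0$ for $|S|\le1$. The expectation equals $4\sum_S2^{-|S|}\|\varphi_S\|^2\le1$.
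- For Gaussians, affine invariance lets us assume that $q$ is standard. Optimality of the mean and covariance shows that $f=\varphi/\xi$ has Hermite components $f_n$ only in degrees $n\ge3$. The inner product equals $\sum_{i,j}\sum_{n\ge3}(O_{ij})^n\|f_n\|^2\le\frac23\sum_{i,j}O_{ij}^2=2$.

Thus $\mathbb E_g\|\Psi-\Psi\circ g\|^2\ge2$. Now
$$(\sqrt r)^{\otimes m}=a^m\xi^{\otimes m}+a^{m-1}b\,\Psi+E,\qquad\|E\|\le\sqrt3\,b^2.$$
The first term is $g$-invariant, so $\Delta(r)\ge\sqrt2\,a^2b-2\sqrt3\,b^2\ge D$.

*Large distances.* Suppose $D>1/10$, and add noise to obtain $r_\tau$. For products, replace each coordinate independently by a fixed symbol with probability $\tau\in[0,1]$. For Gaussians, add $N(0,\tau^2I)$ with $\tau\in[0,\infty)$.

In both cases the noise channel commutes with $g$, so $\Delta(r_\tau)\le\Delta(r)$. The distance $H(r_\tau,\mathcal C)$ is continuous in $\tau$ and tends to $0$ at the far end of the range. It therefore equals $1/10$ for some $\tau$, and the previous step gives $\Delta(r)\ge1/10$. ∎

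*Proof of Lemma 8.* Let $Q'$ follow the conditionals of $Q$ until the likelihood ratio $Q/P$ of the prefix first exceeds $4$, and those of $P$ afterwards. Conditionals on null prefixes are arbitrary. Let $L_a$ be the square root of the ratio $Q'/P$ on the first $a$ symbols. Then
$$\mathbb E_P[L_a\mid\text{past}]=L_{a-1}\big(1-\tfrac12H^2(P_a,Q'_a)\big).$$
Before the threshold is crossed we have $L_{a-1}\le2$, and afterwards $Q'_a=P_a$. Summing over $a$ gives
$$H^2(P,Q')=\sum_a\mathbb E_P\big[L_{a-1}H^2(P_a,Q'_a)\big]\le2\sum_a\mathbb E_PH^2(P_a,Q_a).$$

Let $S$ be the event that the threshold is crossed. On $S$ we have $Q'\ge4P$ pointwise, so $Q'(S)\le4H^2(P,Q')$. The laws $Q$ and $Q'$ agree outside $S$, so $H^2(Q,Q')\le2Q'(S)\le8H^2(P,Q')$. The triangle inequality and $2(1+\sqrt8)^2<30$ complete the proof. ∎
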